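\documentclass[twoside, journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{\huge{The Lazy Random Walk Dominates Conditionally Symmetric
Martingales with Bounded Jumps, up to One Integer Level}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a conditionally symmetric martingale with jumps bounded by one and
non-random bounds on its conditional variances. We prove that it reaches an
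integer level $m$ by time $n$ with at most the probability that the lazy random
walk with these variances reaches $m-1$. The shift by one cannot be removed.
For a common variance bound, this gives the exact asymptotics of the worst case
for moderate deviations. We also lower the known constant $2e^3/9=4.46\ldots$ in
the comparison with the log-concave majorant of the walk's tail to $2.8$, and to
the optimal value $2$ on a range of levels. With an unspecified absolute shift,
the domination persists when only the predictable quadratic variation is
constrained.
\end{abstract}

\section{Introduction and Main Results}

Exponential tail bounds for martingales with bounded jumps go back to Hoeffding
(1963), Azuma (1967) and Freedman (1975). A finer approach compares the
martingale with an extremal sum of independent variables (see Eaton (1970),
Pinelis (1994, 1998, 2007) and Bentkus (2004)). We study such comparisons for
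the following class.

\begin{definition}
A real-valued martingale $\{X_k,\F_k\}_{k\geq0}$ with jumps
$\xi_k\triangleq X_k-X_{k-1}$ is {\em conditionally symmetric} if $\xi_k$ and
$-\xi_k$ have the same conditional law given $\F_{k-1}$, for each
$k\in\naturals$.
\end{definition}

Sason (2013) derived a maximal inequality with the optimal exponent for these
martingales, under bounds on the jumps and on the conditional variances. Fan,
Grama and Liu (2015) obtained the same bound under weaker assumptions.
Comparisons with sums of symmetric three-point variables, which are accurate up
to a constant factor, appear in Bentkus, Geuze and van Zuijlen (2005) and
Pinelis (2007). Without a variance constraint the extremal problem is solved
exactly, and the simple random walk is optimal at integer levels; see
Dzindzalieta (2006, 2013) and Kato (2019). With a variance constraint, the
natural candidate is the lazy random walk. We show that it is not always
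optimal, but that it misses the optimum by at most one level.

\subsection{Main Results}

Our basic assumption is that, for non-random $d>0$ and $\gamma_k\in(0,1]$,
\begin{equation}
|\xi_k|\leq d,\qquad \ex[\xi_k^2\,|\,\F_{k-1}]\leq\gamma_kd^2
\qquad\text{a.s. for all }k\in\naturals.
\label{eq:assumptions}
\end{equation}
The associated {\em lazy random walk} is $T_k\triangleq\eta_1+\cdots+\eta_k$,
where the $\eta_k$ are independent,
$\pr(\eta_k=1)=\pr(\eta_k=-1)=\gamma_k/2$ and $\pr(\eta_k=0)=1-\gamma_k$. Write
\[
M_n\triangleq\max_{0\leq k\leq n}\frac{X_k-X_0}{d},\qquad
T_n^*\triangleq\max_{0\leq k\leq n}T_k,\qquad
R_j\triangleq\pr(T_n\geq j).
\]
By the reflection principle, $\pr(T_n^*\geq j)=R_j+R_{j+1}$ for integers
$j\geq0$. Let $V_n(x)$ be the supremum of $\pr(M_n\geq x)$ over all
conditionally symmetric martingales that satisfy \eqref{eq:assumptions}. One of
them is $\{d\,T_k\}$.

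\begin{theorem}
\label{thm:main}
For all $\gamma_1,\gamma_2,\ldots\in(0,1]$ and all $n,m\in\naturals$,
\begin{equation}
\pr(T_n^*\geq m)\;\leq\;V_n(m)\;\leq\;\pr(T_n^*\geq m-1).
\label{eq:main}
\end{equation}
In particular, every conditionally symmetric martingale with
\eqref{eq:assumptions} satisfies
\begin{equation}
\pr\Bigl(\max_{1\leq k\leq n}|X_k-X_0|\geq md\Bigr)\leq2(R_{m-1}+R_m).
\label{eq:twosided}
\end{equation}
The shift cannot be removed: if $\gamma_k\equiv\gamma\in(0,1)$ and
$m=\lceil\sqrt{n\gamma}\,\rceil$, then the first inequality in \eqref{eq:main}
is strict for all large $n$.
\end{theorem}

The exponential bound that Theorem~\ref{thm:main} sharpens is Theorem~1 of
Sason (2013), which reads as follows.

\begin{theorem}
\label{thm:sason}
Let a conditionally symmetric martingale satisfy \eqref{eq:assumptions} with
$\gamma_k\equiv\gamma$. For $\alpha\geq0$ and $\delta\triangleq\alpha/d$,
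\begin{equation}
\pr\Bigl(\max_{1\leq k\leq n}|X_k-X_0|\geq\alpha n\Bigr)
\leq2e^{-nE(\gamma,\delta)},
\label{eq:sason}
\end{equation}
where
$E(\gamma,\delta)\triangleq\sup_{t\geq0}\{t\delta-\ln(1+\gamma[\cosh t-1])\}$.
\end{theorem}

For moderate deviations, Theorem~\ref{thm:main} identifies the factor that
should replace the $2$ in \eqref{eq:sason}.

\begin{corollary}
\label{cor:asymptotics}
Fix $\gamma\in(0,1]$, and let $\delta=\delta_n\to0$ with $n\delta^2\to\infty$.
The supremum of the left side of \eqref{eq:sason} over the martingales in
Theorem~\ref{thm:sason} equals
\[
(4+o(1))\,\sqrt{\frac{\gamma}{2\pi n\delta^2}}\;e^{-nE(\gamma,\delta)}.
\]
\end{corollary}

Let $R^\circ$ be the least log-concave majorant of $x\mapsto\pr(T_n\geq x)$ on
$\reals$. If all $\gamma_k\leq2/3$, then $T_n$ has a log-concave law, and
$R^\circ(m)=R_m$ at the integers. The closest earlier result is the following
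comparison; see Bentkus, Geuze and van Zuijlen (2005), and Theorem~1.2,
Corollary~3.3 and Remarks~1.3 and~3.6 in Pinelis (2007). We use only its first
inequality, which is reproved in Section~\ref{sec:smooth}.

\begin{theorem}
\label{thm:cubic}
For $n\in\naturals$ and $x>0$,
\begin{equation}
V_n(x)\leq\inf_{h>0}\ex\Bigl(1+\frac{T_n-x}{h}\Bigr)_+^3
\leq\frac{2e^3}{9}\,R^\circ(x).
\label{eq:cubic}
\end{equation}
\end{theorem}

The constant in the second inequality is approached in the Gaussian tail (see
Pinelis (1994)), so a better evaluation of the infimum cannot lower it. For a
fixed common $\gamma$ and levels of order $\sqrt n$, a constant factor amounts
to an uncertainty of order $\sqrt n$ in the level. In \eqref{eq:main} this
uncertainty is one. The constant itself is improved by our next result.

\begin{theorem}
\label{thm:constant}
Let $0<x\leq n$, and let $-\lambda$ be the left derivative of $\ln R^\circ$ at
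$x$. Then
\[
V_n(x)\leq2.8\,R^\circ(x),\qquad\text{and}\qquad
V_n(x)\leq2R^\circ(x)\quad\text{if }\lambda\leq\tfrac13\text{ or }\lambda\geq2.
\]
For any fixed $\gamma_k\equiv\gamma$, no constant below $2$ is valid for all $n$
and $x$ with $\lambda\leq\frac13$.
\end{theorem}

\begin{remark}
Let $\gamma_k\equiv\gamma$ and $x=\delta n$ with a fixed $\delta\in(0,1)$. Since
$\pr(T_n\geq x)\leq R^\circ(x)\leq e^{-nE(\gamma,\delta)}$, Cram\'er's theorem
and convexity show that $\lambda$ converges to the maximizer $t$ in the
definition of $E$. This maximizer satisfies $\gamma\tanh t\leq\delta$. Hence the
constant $2$ applies for all large $n$ whenever $\delta\leq0.32\gamma$. We do
not know whether it is valid for $\frac13<\lambda<2$.
\end{remark}

The new ingredient in Theorems~\ref{thm:main} and~\ref{thm:constant} is a
comparison that uses bounded, non-convex test functions.

\begin{theorem}
\label{thm:smooth}
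Let $Y$ be a sum of four independent variables, uniform on $[-1,1]$ and
independent of $T_n$. For $n\in\naturals$, $x>0$ and $0\leq b<4$,
\begin{equation}
V_n(x)\leq\frac{\pr\bigl(T_n+Y\geq x+b-\frac14\bigr)}{\pr(Y\geq b)}.
\label{eq:smooth}
\end{equation}
In particular, $V_n(x)\leq2\,\pr(T_n+Y\geq x-\frac14)$.
\end{theorem}

\begin{remark}
The bounds \eqref{eq:cubic} and \eqref{eq:smooth} complement each other. Our
proofs use \eqref{eq:cubic} where the tail of $T_n$ falls steeply
($\lambda\geq1.03$ in Theorem~\ref{thm:constant}), and we claim no gain over the
infimum in \eqref{eq:cubic} there. At $x=n$, for instance, this infimum is
exact, as is \eqref{eq:sason}.
\end{remark}

Finally, we allow the variance to be allocated adaptively. Let
$Q_k\triangleq\sum_{i=1}^k\ex[\xi_i^2\,|\,\F_{i-1}]$.

\begin{theorem}
\label{thm:Q}
There is an absolute constant $c$ with the following property. For every
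conditionally symmetric martingale with $|\xi_k|\leq d$ a.s., and all
$n\in\naturals$, $\gamma\in(0,1]$ and $x>0$,
\begin{equation}
\pr\bigl(X_k-X_0\geq xd,\;Q_k\leq n\gamma d^2\ \text{for some }k\leq n\bigr)
\leq2\,\pr(T_n\geq x-c),
\label{eq:Q}
\end{equation}
where $T_n$ is the lazy walk with $\gamma_k\equiv\gamma$. Moreover, if $r>0$ and
$\Pi,\Pi'$ are independent Poisson variables with mean $r/2$, then
\begin{equation}
\pr\bigl(X_k-X_0\geq xd,\;Q_k\leq rd^2\ \text{for some }k\in\naturals\bigr)
\leq2\,\pr(\Pi-\Pi'\geq x-c).
\label{eq:poisson}
\end{equation}
\end{theorem}

For the walk itself, the left side of \eqref{eq:Q} is at least
$2\,\pr(T_n\geq x+1)$. The bound is therefore optimal up to the value of $c$,
which we have not computed. The exponential counterparts of \eqref{eq:Q} and
\eqref{eq:poisson} are, respectively, Corollary~2.5 of Fan, Grama and Liu (2015)
for bounded jumps, and Theorem~4 of Sason (2013).

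\subsection{Construction of Martingales that Outperform the Lazy Walk}

In both examples $d=1$, $X_0=0$ and $\gamma_k\equiv\gamma$.

\begin{example}
Let $\gamma=\frac14$. Independent symmetric jumps $\pm\frac12$ give
$\pr(M_2\geq1)=\frac14$, whereas $\pr(T_2^*\geq1)=\frac7{32}$.
\end{example}

\begin{example}
\label{ex:general}
Let $\gamma\in(0,1)$ and $q=\min\{\gamma,1-\gamma\}$. Define a symmetric law of
variance $\gamma$ by
\[
\nu(0)=1-\gamma-\tfrac{3q}4,\qquad
\nu(\tfrac12)=\nu(-\tfrac12)=\tfrac q2,\qquad
\nu(1)=\nu(-1)=\tfrac\gamma2-\tfrac q8 .
\]
Draw the jumps from $\nu$ up to the time
$\tau\triangleq\min\{k\geq1:X_k\in\integers\}$, and use lazy steps afterwards.
This martingale gives the strict inequality in Theorem~\ref{thm:main}.
\end{example}

\section{Proofs}

We normalize so that $d=1$ and $X_0=0$. Let $S_N$ be a sum of $N$ independent
symmetric signs $\varepsilon_1,\ldots,\varepsilon_N$, independent of everything
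else, and let $\pi_N(j)\triangleq\pr(S_N=j)$. Then $T_n$ has the law of $S_K$,
where $K\triangleq\sum_{k=1}^n|\eta_k|$. For $0<a\leq1$, put
\[
D_af(y)\triangleq\frac{f(y+a)+f(y-a)-2f(y)}{2a^2}.
\]
If $\xi$ is symmetric and $|\xi|\leq1$, then
\begin{equation}
\ex f(y-\xi)=f(y)+\ex\bigl[\xi^2D_{|\xi|}f(y);\,\xi\neq0\bigr].
\label{eq:step}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\label{sec:smooth}

As usual for such problems, we build a supermartingale from majorizing
functions. The first lemma indexes these functions by the number of non-zero
steps of the walk, which removes $n$ and the $\gamma_k$ from the problem.

\begin{lemma}
\label{lem:transfer}
Let $f_0,f_1,\ldots$ be continuous, non-negative and non-increasing on $\reals$,
and suppose that
\begin{equation}
f_{N+1}-f_N\geq\max\{0,D_af_N\}\qquad\text{for all }N\geq0,\ a\in(0,1].
\label{eq:super}
\end{equation}
Then $f_0(b)\,V_n(x)\leq\ex f_K(x+b)$ for $x>0$ and $b\in\reals$.
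\end{lemma}
\begin{IEEEproof}
Let $K_k=\sum_{i=k+1}^n|\eta_i|$, $F_k=\ex f_{K_k}$ and
$\Delta_k=\ex[f_{K_k+1}-f_{K_k}]$. Then $F_{k-1}=F_k+\gamma_k\Delta_k$ and
$\Delta_k\geq\max\{0,D_aF_k\}$. By \eqref{eq:assumptions} and \eqref{eq:step},
$F_k(x+b-X_k)$ is a non-negative supermartingale. It is at least $f_0(b)$ when
$X_k\geq x$, so the maximal inequality gives the claim.
\end{IEEEproof}

For example, $f_N(y)=\ex(1+(S_N-y)/h)_+^3$ has a non-negative convex second
derivative. Hence $0\leq D_af_N\leq D_1f_N=f_{N+1}-f_N$, and $b=0$ gives the
first inequality in \eqref{eq:cubic}.

Let $G(y)\triangleq\pr(Y\geq y)$ and $g\triangleq-G'$. Then $G(-y)=1-G(y)$, and
\begin{equation}
G(y)=\frac{(4-y)_+^4-4(2-y)_+^4}{384},\qquad
g(y)=\frac{(4-y)_+^3-4(2-y)_+^3}{96},\qquad y\geq0.
\label{eq:G}
\end{equation}
Set $W_N(y)\triangleq\pr(S_N+Y\geq y)$ and
$g_N\triangleq-W_N'=\sum_j\pi_N(j)g(\cdot-j)$. Then $W_N(0)=\frac12$ and
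$W_{N+1}=W_N+D_1W_N$. Adding one uniform variable on $[-1,1]$ to $S_N$ gives a
symmetric unimodal density, and convolutions of such densities are symmetric
unimodal. Thus $g_N$ is even and non-increasing on $[0,\infty)$. Consequently,
on $[0,\infty)$ the function $W_N$ is convex, and
\begin{equation}
W_{N+1}(y)-W_N(y)=\tfrac12\int_0^1[g_N(y-u)-g_N(y+u)]\,du\geq0.
\label{eq:monotone}
\end{equation}

A jump of size $a<1$ can do better than a lazy step only near points where
$W_N^{(4)}<0$. The next lemma shows that this negative part is small enough to
be summed over $N$. The function $W_N^{(4)}$ takes a constant value $w_N(j)$ on
each interval $(j-1,j+1)$ with $j\equiv N+1\pmod2$.

\begin{lemma}
\label{lem:fourth}
Let $r_0=\frac38$, and $r_N=\frac1{(N+1)\sqrt{N+3}}$ for $N\geq1$. If $j\geq-2$
and $w_N(j)<0$, then $0<j<\sqrt{3N+7}$ and $-w_N(j)\leq r_N\,\pi_{N+1}(j)$.
Moreover, $\sum_{N\geq0}r_N<\frac95$.
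\end{lemma}
\begin{IEEEproof}
Put $L=N+3$. By \eqref{eq:G},
\begin{align*}
w_N(j)&=\tfrac1{16}\bigl[\pi_N(j-3)-3\pi_N(j-1)+3\pi_N(j+1)-\pi_N(j+3)\bigr]\\
&=\tfrac12\,\ex[\varepsilon_1\varepsilon_2\varepsilon_3;\,S_L=j]
=\frac{\pi_L(j)}2\cdot\frac{j\,(j^2-3L+2)}{L(L-1)(L-2)}.
\end{align*}
The last step uses exchangeability and the Krawtchouk identity
$6\sum_{i<k<l}\varepsilon_i\varepsilon_k\varepsilon_l=S_L^3-(3L-2)S_L$. This
gives the range of $j$. For $N=0$ only $j=1$ occurs, and
$-w_0(1)=\frac3{16}=r_0\pi_1(1)$.

For $N\geq1$ we have $\pi_L(j)=\pi_{N+1}(j)L(L-1)/(L^2-j^2)$, so we must show
that $j(3L-2-j^2)\leq2(L^2-j^2)/\sqrt L$. With $j=z\sqrt L$ this becomes
\[
L(z-1)^2(z+2)\geq2z(z-1),
\]
which is clear for $0<z\leq1$. If $z>1$, then $L(z^2-1)=j^2-L$ is a positive
even integer. Hence $L(z-1)(z+2)=L(z^2-1)+L(z-1)\geq2+2(z-1)=2z$, as required.

Finally, $r_N\leq(N+\frac32)^{-3/2}$ for $N\geq1$. By convexity,
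$\sum_Nr_N\leq\frac38+\int_2^\infty u^{-3/2}du=\frac38+\sqrt2<\frac95$.
\end{IEEEproof}

\begin{lemma}
\label{lem:onestep}
Let $\sigma_N\triangleq\frac5{36}r_N$, so that $\sum_N\sigma_N<\frac14$. For
$N\geq0$ and $a\in(0,1]$,
\begin{align}
W_N+D_aW_N&\leq W_{N+1}+\sigma_N\,g_{N+1}&&\text{on }[0,\infty),
\label{eq:far}\\
W_N+D_aW_N&\leq\tfrac12&&\text{on }[0,1].\label{eq:near}
\end{align}
\end{lemma}
\begin{IEEEproof}
If $f'''$ is Lipschitz, Taylor's formula gives
\begin{equation}
D_1f(y)-D_af(y)=\frac1{12}\int_{-1}^1k_a(u)f^{(4)}(y+u)\,du,\qquad
k_a(u)=(1-|u|)^3-a\Bigl(1-\frac{|u|}a\Bigr)_+^3,
\label{eq:taylor}
\end{equation}
and $0\leq k_a(u)\leq(1-|u|)^3$. By Lemma~\ref{lem:fourth}, for $y\geq0$,
\[
D_aW_N(y)-D_1W_N(y)\leq\frac{r_N}{24}\sum_j\pi_{N+1}(j)\,\omega(y-j),\qquad
\omega(v)\triangleq2\int_{-1}^1(1-|u-v|)_+^3\,du.
\]
So \eqref{eq:far} follows once we check that $\omega\leq\frac{10}3g$. Both
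functions are even. For $v\in[0,1]$ we have $\omega(v)=1-v^4/2$ and
$g(v)\geq\frac13-\frac{v^2}8$, whence
\[
\tfrac{10}3g(v)-\omega(v)\geq\tfrac19-\tfrac5{12}v^2+\tfrac12v^4>0;
\]
the quadratic in $v^2$ has a negative discriminant. For $v=2-u$ with
$u\in[0,1]$, we have $\omega(v)=u^4/2$ and $g(v)\geq\frac{23}{96}u^3$. For
$v\geq2$, $\omega(v)=0$.

The left side of \eqref{eq:near} equals $\frac12$ at zero, and its derivative is
$-(g_N+D_ag_N)$. Let $\pi^*=\max_j\pi_N(j)$, which is attained at $0$ or $1$. The
function $g''$ is linear between consecutive even integers. It equals $-\frac14$
at $0$ and is non-negative at the other even integers. Hence
$g_N''\geq-\pi^*/4$, and $D_ag_N\geq-\pi^*/8$. On $[0,1]$ we have
$g_N\geq\pi^*g(1)=\frac{23}{96}\pi^*$, so the derivative is negative there.
\end{IEEEproof}

We now absorb the error in \eqref{eq:far} by a translation. Define
\[
s_N\triangleq\sum_{i<N}\sigma_i,\qquad
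f_N(y)\triangleq W_N\bigl((y-s_N)_+\bigr)=\min\bigl\{\tfrac12,W_N(y-s_N)\bigr\}.
\]
By \eqref{eq:monotone}, $f_{N+1}\geq f_N$. To complete the proof of
\eqref{eq:super}, let $z=y-s_N$. If $z\leq0$, then $f_N$ attains its maximum at
$y$, so $D_af_N(y)\leq0$. If $z>0$, then
\[
f_N(y)+D_af_N(y)\leq W_N(z)+D_aW_N(z).
\]
For $z\leq\sigma_N$, the right side is at most $\frac12=f_{N+1}(y)$ by
\eqref{eq:near}. For $z>\sigma_N$, it is at most
$W_{N+1}(z-\sigma_N)=f_{N+1}(y)$ by \eqref{eq:far} and convexity. Thus
Lemma~\ref{lem:transfer} applies. Since $f_0(b)=G(b)$ and
$f_N(y)\leq W_N(y-\frac14)$, it yields \eqref{eq:smooth}.

\subsection{Proof of Theorem~\ref{thm:main}}

The sequence $R_j$ need not be log-concave when the $\gamma_k$ are close to one.
The following weaker property is enough.

\begin{lemma}
\label{lem:ratio}
$R_jR_{j+1}\geq R_{j-1}R_{j+2}$ for all $j\in\integers$. Thus $R_{j+1}/R_{j-1}$
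is non-increasing in $j$ where it is defined.
\end{lemma}
\begin{IEEEproof}
We use induction on $n$, the case $n=0$ being clear. Put
$[i,j]=R_{i+1}R_{j-1}-R_{i-1}R_{j+1}$. By the induction hypothesis, $[i,j]\geq0$
for $i\leq j$. With $c_u=\pr(\eta_{n+1}=u)$, the tails $R'_j=\sum_uc_uR_{j+u}$
of $T_{n+1}$ satisfy
\[
R'_jR'_{j+1}-R'_{j-1}R'_{j+2}=\sum_{u,v\in\{-1,0,1\}}c_uc_v\,[j+u,\,j+1+v].
\]
Only the term $(u,v)=(1,-1)$ can be negative. Together with the term $(-1,1)$ it
gives $c_1^2(R_{j-1}R_{j+2}-R_{j-2}R_{j+3})$. This is non-negative: either
$R_{j+3}=0$, or the hypothesis gives
$R_{j-1}/R_{j-2}\geq R_{j+1}/R_j\geq R_{j+3}/R_{j+2}$.
\end{IEEEproof}

The lower bound in \eqref{eq:main} comes from the walk itself. For the upper
bound we may assume that $m\leq n$. Let $\rho\triangleq R_m/R_{m-2}\in(0,1]$.
Then $\rho\leq R_m/R_{m-1}\leq1$, and Lemma~\ref{lem:ratio} gives
\begin{equation}
R_{m+2i}\leq\rho^iR_m,\qquad R_{m-1+2i}\leq\rho^iR_{m-1},\qquad i\in\integers.
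\label{eq:geometric}
\end{equation}
By \eqref{eq:cubic} and \eqref{eq:smooth}, $V_n(x)\leq\ex\phi(T_n-x)$ for each
of the non-decreasing functions
\begin{equation}
\phi(u)=\Bigl(1+\frac uh\Bigr)_+^3\quad(h>0),\qquad
\phi(u)=\frac{G(b-\frac14-u)}{G(b)}\quad(0\leq b<4).
\label{eq:tests}
\end{equation}
Summation by parts and \eqref{eq:geometric} give
\[
V_n(m)\leq\sum_j[\phi(j)-\phi(j-1)]R_{m+j}\leq\Sigma_0R_m+\Sigma_1R_{m-1},
\]
where $\Sigma_l=\sum_i[\phi(2i-l)-\phi(2i-l-1)]\rho^i$. We need
$\Sigma_0t+\Sigma_1\leq1+t$ at $t=R_m/R_{m-1}$. By linearity it suffices to
check $t=1$ and $t=\rho$, that is,
\[
A\triangleq\sum_i[\phi(2i)-\phi(2i-2)]\rho^i\leq2,\qquad
B\triangleq\sum_i[\phi(2i-1)-\phi(2i-3)]\rho^i\leq1+\rho.
\]
We choose $\phi$ according to $\rho$.

{\em Case 1: $\rho\leq\frac1{10}$.} Take the cubic with $h=2$. Then
\[
A=\frac{1+4\rho+\rho^2}{(1-\rho)^3}<1.94,\qquad
B=\frac{1+23\rho+23\rho^2+\rho^3}{8(1-\rho)^3}<0.61.
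\]

{\em Case 2: $\frac1{10}\leq\rho\leq\frac14$.} Take $b=\frac34$. With
$\kappa=6144\,G(\frac34)=1628.8125$, formula \eqref{eq:G} gives
\begin{align*}
\kappa A&=81\rho^{-1}+1996+3446\rho+620\rho^2+\rho^3,\\
\kappa B&=\rho^{-1}+620+3446\rho+1996\rho^2+81\rho^3.
\end{align*}
Both are convex in $\rho$, so it is enough to check the endpoints. At
$\rho=\frac1{10}$ we have $A<1.94$ and $B<0.62$. At $\rho=\frac14$ we have
$A<1.98$ and $B<1$.

{\em Case 3: $\frac14\leq\rho\leq1$.} Take $b=0$. Then
\begin{align*}
49152\,A&=\rho^{-2}+6556\rho^{-1}+50726+38620\rho+2401\rho^2,\\
49152\,B&=625\rho^{-1}+25436+57926\rho+14236\rho^2+81\rho^3.
\end{align*}
These are again convex. At $\rho=\frac14$ we have $A<1.77$ and $B<0.89$, and at
$\rho=1$ we have $A=B=2$.

This proves \eqref{eq:main}. Applying it to $\{X_k\}$ and $\{-X_k\}$ gives
\eqref{eq:twosided}.

\vspace*{0.1cm}
{\em Proof that the shift cannot be removed}: Consider
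Example~\ref{ex:general}, with $m=\lceil\sqrt{n\gamma}\,\rceil$ and
$L=\lceil n^{1/4}\rceil$. Let $\varphi(\theta)=1-\gamma+\gamma\cos\theta$ and
\[
u_k(y)\triangleq1-\frac1\pi\int_0^\pi\varphi(\theta)^k\sin(y\theta)
\cot\frac\theta2\,d\theta,\qquad y\in\reals.
\]
For $y\in\naturals$ we have
$\sin(y\theta)\cot\frac\theta2=\sum_{|j|<y}\cos j\theta+\cos y\theta$, so
$u_k(y)=\pr(T_k^*\geq y)$. The characteristic function of $\nu$ is
$\varphi(\theta)-\frac q2(1-\cos\frac\theta2)^2$. Hence
$Z_k\triangleq u_{n-k}(m-X_k)$ satisfies, on $\{k<\tau\}$,
\[
\ex[Z_{k+1}-Z_k\,|\,\F_k]=\frac q{2\pi}\int_0^\pi\varphi(\theta)^{n-k-1}
\Bigl(1-\cos\frac\theta2\Bigr)^2\sin\bigl((m-X_k)\theta\bigr)
\cot\frac\theta2\,d\theta.
\]
Since $\gamma<1$, we have $|\varphi(\theta)|\leq e^{-c_\gamma\theta^2}$ on
$[0,\pi]$ for some $c_\gamma>0$. Substitute $\theta=v/\sqrt{n\gamma}$. By
dominated convergence, uniformly in $k<L$ and $|X_k|\leq L$, the last expression
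multiplied by $(n\gamma)^2$ tends to
\[
\frac q{64\pi}\int_0^\infty v^3e^{-v^2/2}\sin v\,dv
=\frac q{64\pi}\sqrt{\frac{2\pi}e}>0.
\]
Thus $\ex Z_{\tau\wedge L}\geq Z_0+c'_\gamma n^{-2}$ for large $n$, with
$c'_\gamma>0$. Also $\pr(\tau>L)\leq(1-q)^{L-1}$ and $|Z_L|\leq1+2(m+L)$. Since
$L<m$ for large $n$, we obtain
\[
\pr(M_n\geq m)\geq\ex[Z_\tau;\,\tau\leq L]
\geq Z_0+c'_\gamma n^{-2}-o(n^{-2})>\pr(T_n^*\geq m).
\]

\subsection{Proof of Corollary~\ref{cor:asymptotics}}

Cram\'er's theorem on moderate deviations (Petrov (1975), Chapter~VIII) states
that
\[
\pr(T_n>x)\sim\psi_n(x)\triangleq\frac{\sqrt{n\gamma}}{x\sqrt{2\pi}}\,
e^{-nE(\gamma,x/n)}\qquad\text{if }x/\sqrt n\to\infty,\ x/n\to0.
\]
Since $\partial E/\partial\delta\to0$ as $\delta\to0$, a bounded change of $x$
multiplies $\psi_n(x)$ by $1+o(1)$. Let $x=\delta n$. Then \eqref{eq:twosided}
with $m=\lfloor x\rfloor$ gives the upper bound $(4+o(1))\psi_n(x)$. For the
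lower bound, let $p=\pr(T_n^*\geq x)\sim2\psi_n(x)$. By the strong Markov
property, the walk reaches both $\lceil x\rceil$ and $-\lceil x\rceil$ by time
$n$ with probability at most $2p^2$. It therefore reaches one of them with
probability at least $2p-2p^2\sim4\psi_n(x)$.

\subsection{Proof of Theorem~\ref{thm:constant}}

Following Pinelis (1998) and Bentkus (2004), we bound the tail by a log-linear
function: $R_j\leq R^\circ(x)e^{-\lambda(j-x)}$. Here $0<\lambda<\infty$, because
$\ln R^\circ$ is piecewise linear on $(-\infty,n]$ and $R^\circ(x)<1$ by
Chernoff's bound. For $\phi$ in \eqref{eq:tests}, let
$\hat\phi(\zeta)=\int\phi(u)e^{-\zeta u}du$. Summation by parts and Poisson's
summation formula give
\begin{equation}
\frac{V_n(x)}{R^\circ(x)}
\leq(1-e^{-\lambda})\sum_{j\in\integers}\phi(j-x)e^{-\lambda(j-x)}
\leq(1-e^{-\lambda})\sum_{k\in\integers}|\hat\phi(\lambda+2\pi\mathrm{i}k)|.
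\label{eq:summation}
\end{equation}

For the cubic, $\hat\phi(\zeta)=6e^{\zeta h}h^{-3}\zeta^{-4}$. Take
$h=3/\lambda$. The series is evaluated by differentiating
$\sum_k(\lambda^2+4\pi^2k^2)^{-1}=\coth(\lambda/2)/(2\lambda)$, and the right
side of \eqref{eq:summation} becomes
\[
\frac{2e^3}9\left[\frac{1+e^{-\lambda}}4+\frac{\lambda}{2(e^\lambda-1)}\right].
\]
This decreases in $\lambda$. It is below $2.791$ at $\lambda=1.03$ and below
$1.97$ at $\lambda=2$.

For the second family in \eqref{eq:tests},
$\hat\phi(\zeta)=e^{(1/4-b)\zeta}\zeta^{-5}\sinh^4\zeta/G(b)$. Hence
$|\hat\phi(\lambda+2\pi\mathrm{i}k)|\leq\hat\phi(\lambda)\,\lambda^5/(2\pi|k|)^5$
for $k\neq0$, and the right side of \eqref{eq:summation} is at most
\[
C_b(\lambda)\triangleq\frac{e^{-(b+1/4)\lambda}}{G(b)}\cdot
\frac{\sinh(\lambda/2)}{\lambda/2}\Bigl(\frac{\sinh\lambda}\lambda\Bigr)^4
e^{\lambda^5/4000}.
\]
From $\sinh t\leq te^{t^2/6}$ we get
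$\ln(C_0(\lambda)/2)\leq-\frac\lambda4+\frac{17}{24}\lambda^2+\frac{\lambda^5}{4000}$.
Therefore $C_0\leq2$ on $(0,\frac13]$, and $C_0\leq2.58$ on $(0,0.8]$. The
function $C_{3/4}$ is log-convex, with $C_{3/4}(0.8)<2.68$ and
$C_{3/4}(1.03)<2.79$. This covers $[0.8,1.03]$ and proves both inequalities.

For the last assertion, let $\gamma_k\equiv\gamma$ and
$x=m=\lceil\sqrt n\,\rceil$. By \eqref{eq:geometric}, the function
$y\mapsto R_{m-1}\rho^{(y-m)/2}$ majorizes the tail of $T_n$, so
$R^\circ(m)\leq R_{m-1}$. The central limit theorem gives $R_{m+1}/R_{m-1}\to1$.
Hence $\lambda\leq\ln(R_{m-1}/R_{m+1})\to0$, while
$V_n(m)\geq R_m+R_{m+1}\geq(2-o(1))R^\circ(m)$.

\subsection{Proof of Theorem~\ref{thm:Q}}

After each step we spread the unused variance evenly over the remaining steps.
This device appears in Storopoli (2026) for convex functions of adapted sums.
Our functions are not convex, so each redistribution has a cost, which we again
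pay by a translation.

For a list $\bp=(p_1,\ldots,p_l)$ in $[0,1]$, let $K_\bp$ be $4$ plus a sum of
independent Bernoulli variables with means $p_i$. Put
\[
H_\bp\triangleq\ex W_{K_\bp}=\prod_{i=1}^l(1+p_iD_1)\,W_4,\qquad
h_\bp\triangleq-H_\bp',\qquad \bar H_\bp(y)\triangleq H_\bp(y_+).
\]
On $[0,\infty)$ the function $H_\bp$ is convex, and by \eqref{eq:monotone} it is
non-decreasing in each $p_i$. Also $\bar H_\bp=\min\{\frac12,H_\bp\}$.

\begin{lemma}
\label{lem:mixture}
There is an absolute constant $c_1$ such that the following holds. Let
$t=\sum_ip_i$, and let $\bp'$ be obtained from $\bp$ by deleting one or two
entries. For $y\geq0$ and almost all $u\in[-2,2]$,
\[
H_{\bp'}^{(4)}(y+u)\geq-c_1(1+t)^{-3/2}h_\bp(y).
\]
\end{lemma}
\begin{IEEEproof}
Below, $\lesssim$ denotes an inequality up to an absolute factor. Let $I_N$ be
the indicator of $y\leq\sqrt{3N+7}+3$; it is non-decreasing in $N$. For
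$N\geq4$,
\[
-W_N^{(4)}(y+u)\lesssim N^{-2}I_N,\qquad N^{-1/2}I_N\lesssim g_N(y).
\]
The first bound follows from Lemma~\ref{lem:fourth} and
$\max_j\pi_{N+1}(j)\lesssim N^{-1/2}$. The second follows for large $N$ from the
de Moivre--Laplace theorem. It holds for each of the remaining $N\geq4$ because
$g_N$ is positive and non-increasing on $[0,N+4)$, and $\sqrt{3N+7}+3<N+4$.

Let $J=K_{\bp'}$, coupled so that $J\leq K_\bp\leq J+2$. Then
$\ex[J^{-1/2}I_J]\lesssim h_\bp(y)$. Apply Chebyshev's association inequality to
the decreasing function $J^{-3/2}$ and the non-decreasing function $I_J$, under
the law of $J$ reweighted by $J^{-1/2}$. It gives
\[
-H_{\bp'}^{(4)}(y+u)\lesssim\ex[J^{-2}I_J]
\leq\frac{\ex J^{-2}}{\ex J^{-1/2}}\;\ex[J^{-1/2}I_J].
\]
We have $t+2\leq\ex J\leq t+4$. Jensen's inequality gives
$\ex J^{-1/2}\geq(t+4)^{-1/2}$. Chernoff's bound
$\pr(J\leq\ex J/2)\leq e^{-\ex J/8}$ gives $\ex J^{-2}\lesssim(1+t)^{-2}$.
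\end{IEEEproof}

Let $\xi$ be symmetric with $|\xi|\leq1$ and $\ex\xi^2=p$. Let $\bq$ consist of
$l-1$ equal entries, let $\bp=(p,\bq)$ have sum $t$, and let $\bar\bq$ consist
of $l$ entries $t/l$. Put
\[
\beta_1=c_1p\,(1+t)^{-3/2},\qquad \beta_2=c_1(t/l-p)^2(1+t)^{-3/2}.
\]
We claim that, for all $y\in\reals$,
\begin{equation}
\ex\bar H_\bq(y-\xi)\leq\bar H_\bp(y-\beta_1),\qquad
\bar H_\bp(y)\leq\bar H_{\bar\bq}(y-\beta_2).
\label{eq:twosteps}
\end{equation}
The first inequality is trivial for $y\leq\beta_1$, when its right side is
$\frac12$. Otherwise \eqref{eq:step}, \eqref{eq:taylor},
Lemma~\ref{lem:mixture} and convexity give
\[
\ex H_\bq(y-\xi)\leq H_\bp(y)+\beta_1h_\bp(y)\leq H_\bp(y-\beta_1).
\]
For the second inequality we may assume that $l\geq2$ and $y>\beta_2$. Let
$\bp(\theta)=(1-\theta)\bp+\theta\bar\bq$ for $\theta\in[0,1]$, and let
$\bp'(\theta)$ be this list without its first two entries. Differentiating the
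product that defines $H$ gives, on $[0,\infty)$,
\[
\frac{\partial}{\partial\theta}H_{\bp(\theta)}
=(1-\theta)\,\frac l{l-1}\Bigl(\frac tl-p\Bigr)^2D_1^2H_{\bp'(\theta)}
\geq-\beta_2\,h_{\bp(\theta)}.
\]
Here we used Lemma~\ref{lem:mixture} and the fact that $4D_1^2f(y)$ is an
average of $f^{(4)}$ over $[y-2,y+2]$. Hence $H_{\bp(\theta)}(y-\beta_2\theta)$
is non-decreasing in $\theta$, which proves \eqref{eq:twosteps}.

For $0\leq t\leq l$, define
\[
s(l,t)\triangleq2c_1\int_0^t\frac{du}{(1+u)^{3/2}}+c_1\sum_{i=1}^li^{-3/2}
\leq7c_1,\qquad
F_{l,t}(y)\triangleq\bar H_{(t/l,\ldots,t/l)}\bigl(y-s(l,t)\bigr),
\]
with the empty list when $l=0$. Then $F_{l,t}$ is non-decreasing in $t$. Since
$(t/l-p)^2\leq p+t^2/l^2$ and $t\leq l$,
\[
\beta_1+\beta_2\leq2c_1p\,(1+t)^{-3/2}+c_1l^{-3/2}\leq s(l,t)-s(l-1,t-p).
\]
So \eqref{eq:twosteps} yields
\begin{equation}
\ex F_{l-1,\,t-p}(y-\xi)\leq F_{l,t}(y)\qquad\text{whenever }0\leq t-p\leq l-1.
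\label{eq:budget}
\end{equation}

Replace $\xi_k$ by $\xi_k1\{Q_k\leq n\gamma\}$. The indicator is predictable, so
conditional symmetry is preserved. It therefore suffices to bound
$\pr(M_n\geq x)$ when $Q_n\leq n\gamma$ a.s. The variable
$t_k\triangleq\min\{n\gamma-Q_k,\,n-k\}$ is $\F_{k-1}$-measurable, and
$t_k+Q_k-Q_{k-1}\leq t_{k-1}$. By \eqref{eq:budget}, $F_{n-k,\,t_k}(x-X_k)$ is a
non-negative supermartingale, and it equals $\frac12$ when $X_k\geq x$. Since
$|S_4+Y|\leq8$,
\[
\pr(M_n\geq x)\leq2F_{n,\,n\gamma}(x)\leq2\,\pr(T_n\geq x-7c_1-8).
\]
This is \eqref{eq:Q}. Finally, take $\gamma=r/n$ and let $n\to\infty$. The events
in \eqref{eq:Q} increase to the event in \eqref{eq:poisson}, and the law of $T_n$
converges to that of $\Pi-\Pi'$ in total variation. This proves
\eqref{eq:poisson}.

\section*{References}
{\footnotesize \noindent
Azuma, K., 1967. Weighted sums of certain dependent random variables.
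Tohoku Mathematical Journal~19, 357--367.\\
Bentkus, V., 2004. On Hoeffding's inequalities. Annals of Probability~32,
1650--1673.\\
Bentkus, V., Geuze, G.D.C., van Zuijlen, M.C.A., 2005. Trinomial laws dominating
conditionally symmetric martingales. Technical report, Radboud University
Nijmegen.\\
Dzindzalieta, D., 2006. An exact bound for tail probabilities for a class of
conditionally symmetric bounded martingales. Lietuvos Matematikos Rinkinys~46
(special issue), 433--438.\\
Dzindzalieta, D., 2013. Random walks maximizing the probability to visit an
interval. arXiv:1305.6735.\\
Eaton, M.L., 1970. A note on symmetric Bernoulli random variables. Annals of
Mathematical Statistics~41, 1223--1226.\\
Fan, X., Grama, I., Liu, Q., 2015. Exponential inequalities for martingales with
applications. Electronic Journal of Probability~20, no.~1, 1--22.\\
Freedman, D., 1975. On tail probabilities for martingales. Annals of
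Probability~3, 100--118.\\
Hoeffding, W., 1963. Probability inequalities for sums of bounded random
variables. Journal of the American Statistical Association~58, 13--30.\\
Kato, G., 2019. A tight bound of tail probabilities for a discrete-time
martingale with uniformly bounded jumps. arXiv:1905.06003.\\
Petrov, V.V., 1975. Sums of Independent Random Variables. Springer.\\
Pinelis, I., 1994. Extremal probabilistic problems and Hotelling's $T^2$ test
under a symmetry condition. Annals of Statistics~22, 357--368.\\
Pinelis, I., 1998. Optimal tail comparison based on comparison of moments. In:
High Dimensional Probability, Progress in Probability, vol.~43. Birkh\"auser,
pp.~297--314.\\
Pinelis, I., 2007. Exact inequalities for sums of asymmetric random variables,
with applications. Probability Theory and Related Fields~139, 605--635.
Numbering as in arXiv:math/0602556.\\
Sason, I., 2013. Tightened exponential bounds for discrete time, conditionally
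symmetric martingales with bounded jumps. Statistics and Probability Letters~83,
1928--1936. arXiv:1201.0533.\\
Storopoli, J., 2026. Sharp tail bounds for adapted sums in terms of their
compensators. arXiv:2612.33035.
}
\end{document}
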